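# Necessary and Sufficient Bandwidth Conditions and Exact Almost Sure Rates for Density Estimation of $v$-Stable Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel estimator of a bounded marginal density when the sample is a function of a $\phi$-mixing sequence and has stability coefficients $v(m)=O(m^{-\lambda})$. For every $\lambda>0$, and with no assumption on the mixing rate, we find the necessary and sufficient conditions on the bandwidth for weak and for strong uniform consistency over all such processes with uniformly continuous density. The kernel has bounded variation and, for necessity, is nonnegative. For Hölder densities and $\lambda\ne1,2$ we also find the best almost sure uniform rate available to any estimator. For $\lambda<1$ it is given by an integral test. For $\lambda>1$, under $\sum_k\phi_{2^k}^{1/2}<\infty$, it is a power of $n^{-1}\log\log n$. Suitable kernel estimators attain these rates.

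**AMS Classifications:** 62G07, 62G20, 62M10, 60F15.

**Keywords:** $v$-Stable Process, Near Epoch Dependence, $\phi$-Mixing, Kernel Density Estimators, Strong Consistency, Rate of Convergence.

**Short running title:** Exact conditions for density estimation

## 1. Introduction

Many time series are functions of a mixing sequence without being mixing themselves. This paper determines how much smoothing is needed to estimate the marginal density of such a series uniformly, and how fast the error can tend to zero along a sample path.

We begin with the definitions. Let $\{z_j\}$ be a stationary sequence in a Euclidean space, and let $\mathcal F_i^j$ be the $\sigma$-field generated by $z_i,\dots,z_j$. The sequence is $\phi$-mixing if there are numbers $1=\phi_0\ge\phi_1\ge\cdots$, tending to zero, with
$$|P(E\cap F)-P(E)P(F)|\le\phi_kP(E),\qquad E\in\mathcal F_{-\infty}^j,\ F\in\mathcal F_{j+k}^{\infty}.$$
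We observe $x_1,\dots,x_n$ from the real, square integrable process
$$x_j=g(z_j,z_{j-1},\dots).\tag{1.1}$$

**Definition 1.** The process (1.1) is $v$-stable of order $\lambda>0$ if, for some $A$,
$$v(m):=E|x_j-E(x_j\mid z_j,\dots,z_{j-m+1})|^2\le Am^{-\lambda},\qquad m\ge1.\tag{1.2}$$

Throughout, (1.2) holds and $x_j$ has a density $f\le B$. The kernel $K$ is right continuous, integrable and of bounded variation, with $\int K=1$. For bandwidths $h_n\to0$, put
$$f_{n,h}(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-x_i}h\Big),\qquad f_n=f_{n,h_n}.\tag{1.3}$$
We write $\|\cdot\|$ for the supremum norm on $R$ and $\|\cdot\|_p$ for the norm of $L^p(P)$.

Li, Lu and Chai (1997) proved that $\|f_n-f\|\to0$ a.s. when $f$ is uniformly continuous, $K$ is a Lipschitz density, $\sum\phi_n<\infty$, $\sum n^{-\lambda/6}h_n^{-2}<\infty$, and $\sum\exp(-cn^{1/3}h_n)<\infty$ for all $c>0$. These conditions force $\lambda>6$. For $\lambda>9$ and twice differentiable $f$, they obtained the almost sure rate $n^{-2/9}\log n\log\log n$.

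To describe our results, let $\beta=\max(3,1+\lambda)$ and, for $j\ge1$,
$$\begin{aligned}b_n&=n^{-\lambda}h_n^{-\beta},&\mathcal N_j&=[2^j,2^{j+1})&&\text{if }\lambda\ne2,\\ b_n&=n^{-2}h_n^{-3}\log^3n,&\mathcal N_j&=[2^{2^j},2^{2^{j+1}})&&\text{if }\lambda=2.\end{aligned}$$
Consider all processes of order $\lambda$ with uniformly continuous density, and a kernel $K\ge0$. Section 2 shows that weak uniform consistency holds for all of them if and only if $b_n\to0$. Section 3 shows that strong uniform consistency holds for all of them if and only if $\sum_j\max_{n\in\mathcal N_j}b_n<\infty$. Both results cover every $\lambda>0$ and need no rate for $\phi_n$.

Section 4 gives the exact almost sure rates over Hölder classes for $\lambda\ne1,2$, with lower bounds valid for all estimators. For $\lambda>1$ it assumes
$$\sum_k\phi_{2^k}^{1/2}<\infty,\tag{1.4}$$
which is much weaker than $\sum\phi_n<\infty$. Section 5 gives numerical comparisons.

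We close this section with the related literature. The notion of $v$-stability, also called near epoch dependence, was used for uniform kernel estimation by Bierens (1983) and Andrews (1995). Li, Lu and Linton (2012) and Yuan and Spindler (2022) reach the uniform rates of independent data for $\alpha$-mixing inputs. They need fast enough decay of the coefficients and further conditions, such as bounded joint densities or geometric stability. We assume nothing about joint densities, and our lower bounds show that the independent rate is then unattainable for every finite $\lambda$. Ragache and Wintenberger (2006) give almost sure upper bounds under related polynomial dependence conditions and ask for the minimax rates in their setting. Zhao and Lin (2013) work with a condition like (1.4), but require the sample itself to be mixing.

Several of our devices are borrowed. The stopping time in Lemma 3 follows Hoffmann-Jørgensen (1974) and, for $\phi$-mixing, Peligrad (1985). Telescoping over finite-memory approximations is used as in Liu, Xiao and Wu (2013). Processes that remain long in one state are a classical source of counterexamples (Doukhan, Massart and Rio, 1994), and we combine them with the two-point method (Tsybakov, 2009). The main new step is Lemma 4, which controls all cells of a partition at once with no logarithmic loss and no mixing rate.

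## 2. Weak consistency of $f_n(x)$

The letters $C,c$ denote positive constants depending only on $\lambda,A,B,\phi,K$ and fixed exponents. A *dyadic* number is one of $1,2,4,\dots$. We put $q=2\lambda+8$.

A *block sequence* is one of the form $\xi_j=G(z_{(j-2)m+1},\dots,z_{jm},V_j)$, where the $V_j$ are iid and independent of $\{z_j\}$. It is stationary, and its $\phi$-mixing coefficient at lag $r$ is at most $\phi_{r-1}$, whatever $m$ and $G$ are.

For each dyadic $m$ we resample the process on the blocks $((j-1)m,jm]$. Using a fresh independent uniform variable for each $(m,j)$, draw the vector $(y_i^m)$ on the $j$-th block from the conditional law of the corresponding vector $(x_i)$ given $z_{(j-2)m+1},\dots,z_{jm}$. These vectors form a block sequence, and each has the law of $(x_1,\dots,x_m)$. Since $x_i$ and $y_i^m$ are conditionally iid,
$$E|x_i-y_i^m|^2\le2v(m).\tag{2.1}$$
Let $\Delta_m=|x_I-y_I^m|$, where $I$ is independent and uniform on $\{1,\dots,m\}$.

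**Lemma 1.** *Let $\{\xi_j\}$ be a real centered block sequence, $S_N^*=\max_{j\le N}|\xi_1+\dots+\xi_j|$, and $p\ge2$. For every $\vartheta<1/2$,*
$$\|S_N^*\|_p\le CN^{1-\vartheta}\|\xi_1\|_p.$$
*Under (1.4) this holds with $\vartheta=1/2$, and also $E(S_N^*)^p\le C(N^{p/2}\|\xi_1\|_2^p+N^{3/2}\|\xi_1\|_p^p)$.*

Proof. Theorem 1.1 of Shao (1995) states the following. If the maximal correlation coefficients of the sequence are bounded by $\rho(r)\to0$, then, with $C=C(p,\rho)$,
$$E(S_N^*)^p\le CN^{p/2}e^{C\sum_{i\le\log_2N}\rho(2^i)}\|\xi_1\|_2^p+CNe^{C\sum_{i\le\log_2N}\rho^{2/p}(2^i)}\|\xi_1\|_p^p.$$
We may take $\rho(r)=2\phi_{r-1}^{1/2}$. Both exponentials are $O(N^\delta)$ for every $\delta>0$. Under (1.4) the first is bounded, and so is the second when $p=2$. ∎

For $0<w\le1$ and integers $k$, let $\Lambda_k(y)=(1-|y/w-k|)_+$. This function is positive on $I_k=((k-1)w,(k+1)w)$. Also $\sum_k\Lambda_k=1$ and $E\Lambda_k(x_1)\le Bw$. Define
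$$T_{i,k}=\sum_{l\le i}\{\Lambda_k(x_l)-E\Lambda_k(x_1)\},\qquad Z_{n,k}=\frac{T_{n,k}}{nw},\qquad \Psi_n=\sum_kE\min(|Z_{n,k}|,1)^q.$$
Note that $Z_{n,k}\ge-B$ and $\Psi_n\le\sum_kE|Z_{n,k}|\le2/w$.

If $\lambda\ne2$, put $\varepsilon(n,w)=n^{-\lambda}w^{-\beta}$. If $\lambda=2$, fix an integer $L$, consider only $n<2^L$, and put
$$\varepsilon(n,w)=n^{-2}w^{-3}\{1+L^2\Gamma(nw)\},\qquad\Gamma(u)=\sum_{m<2^L\text{ dyadic}}m^2E\Big[\Delta_m^2\,\Theta\Big(\frac{Lm\Delta_m}u\Big)\Big].$$
Here $\Theta(y)=\min(y,1/y)^{1/2}$. No constant will depend on $L$. From (2.1) and the form of $\Theta$, for $u>0$ and $t\ge1$,
$$t^{-1/2}\Gamma(u)\le\Gamma(tu)\le t^{1/2}\Gamma(u),\qquad\sum_{k\in\mathbb Z}\Gamma(u2^{k/3})\le CL.\tag{2.2}$$
Hence, for every $\lambda$ and $R\ge1$,
$$\varepsilon(n,w)\ge n^{-\lambda}w^{-\beta},\quad\varepsilon(m,w)\le R^{\lambda+1}\varepsilon(Rm,w),\quad\varepsilon(n,w/2)\le C\varepsilon(n,w).\tag{2.3}$$

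**Lemma 2.** *Let $y_1,\dots,y_n$ be real numbers, and let $\bar Z_k$ be $Z_{n,k}$ computed from the $y_i$ instead of the $x_i$. Put $d_k=(nw)^{-1}\sum_{i\le n}|\Lambda_k(x_i)-\Lambda_k(y_i)|$. Then*
$$\sum_k\min(d_k,1)^2\le\frac C{nw^3}\sum_{i\le n}|x_i-y_i|^2+5\,\#\{k:|\bar Z_k|>1\}.$$

Proof. Let $e_k=(nw^3)^{-1}\sum|x_i-y_i|^2$, the sum being over the $i$ with $x_i\in I_k$ or $y_i\in I_k$. Each $i$ enters at most four of these sums.

The indices with $|x_i-y_i|>w$ contribute at most $e_k$ to $d_k$. Any other index that contributes has $|y_i-kw|<2w$. If $|\bar Z_l|\le1$ for all $|l-k|\le2$, there are at most $5(B+1)nw$ such indices. The Cauchy–Schwarz inequality then gives $d_k\le e_k+Ce_k^{1/2}$, so $\min(d_k,1)^2\le Ce_k$. For the remaining $k$ use the bound 1. ∎

**Lemma 3.** *If $n$ is dyadic, $nw\ge1$ and $t\ge1$, then*
$$\sum_kP(|Z_{n,k}|>t)\le Ct^{-q-1}\Psi_n+Ct^{-5/2}\varepsilon(n,w).$$

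Proof. Let $Q(t)=\sum_kP(\sum_{i\le n}\Lambda_k(x_i)>tnw)$. Choose $t_0\ge B+8$ and $\delta\in(0,1)$ with
$$4B/t_0+16B\delta+\phi_{\lceil t_0/2\rceil}\le4^{-q-1}.$$
We claim that
$$Q(4t)\le4^{-q-1}Q(t)+Ct^{-5/2}\varepsilon(n,w),\qquad t\ge t_0.\tag{2.4}$$

Put $u=tnw$. We may assume $u<n$. Let $m$ range over the dyadic numbers in $(u/8,n]$, and take $\eta_m>0$ with $\sum m\eta_m\le\delta u$. Call an index $i\le n$ *bad* if $|x_i-y_i^m|>\eta_m$ for some such $m$.

Fix $k$, and let $\tau$ be the first $j$ with $\sum_{i\le j}\Lambda_k(x_i)>u$. If the sum up to $n$ exceeds $4u$, then more than $u$ indices $i\in(\tau+u,n]$ have $x_i\in I_k$. So either more than $u/2$ bad indices have $x_i\in I_k$, or the event $F_\tau$ occurs, where
$$F_j=\Big\{\#\{i\in(j+u,n]:\operatorname{dist}(y_i^{m(i-j)},I_k)\le\eta_{m(i-j)}\}>u/2\Big\}.$$
Here $m(d)$ is the dyadic number with $4m(d)\le d<8m(d)$.

Every $y_i^m$ has density $f$, and each $m$ equals $m(d)$ for at most $4m$ values of $d$. Markov's inequality gives
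$$P(F_j)\le\frac{4B}u\Big(nw+4\sum m\eta_m\Big)\le\frac{4B}t+16B\delta.$$
The event $F_j$ depends only on the resampling variables and on the $z_l$ with $l>j+u/2$, while $\{\tau=j\}\in\mathcal F_{-\infty}^j$. Therefore $P(\tau=j,F_j)\le4^{-q-1}P(\tau=j)$.

The number of $k$ for which the first alternative holds is at most $4/u$ times the number of bad indices. Summing over $j\le n$ and over $k$, we get
$$Q(4t)\le4^{-q-1}Q(t)+\frac{4n}u\sum_mP(\Delta_m>\eta_m).\tag{2.5}$$

For $\lambda\ne2$, put $a_m=m^{(2-\lambda)/3}$, $\Sigma=\sum a_m$ and $\eta_m=\delta ua_m/(m\Sigma)$. By (2.1), the last term of (2.5) is at most $Cnu^{-3}\Sigma^3$. We have $\Sigma^3\le Cn^{2-\lambda}$ if $\lambda<2$, and $\Sigma^3\le C(nw)^{2-\lambda}$ if $\lambda>2$. So that term is at most $Ct^{-3}\varepsilon(n,w)$.

For $\lambda=2$, put $\eta_m=\delta u/(Lm)$. Since $y^2\Theta(y)\ge\delta^{5/2}$ for $y>\delta$, the term is at most $CL^2nu^{-3}\Gamma(u)$. By (2.2) this is at most $Ct^{-5/2}\varepsilon(n,w)$. This proves (2.4).

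Iterating (2.4) gives $Q(t)\le Ct^{-q-1}Q(t_0)+Ct^{-5/2}\varepsilon(n,w)$ for $t\ge t_0$, and $Q(t_0)\le\Psi_n$. The sum in the lemma is at most $Q(t)$ for $t\ge t_0$, and at most $\Psi_n$ for $1\le t\le t_0$. ∎

**Lemma 4.** *For all dyadic $n$ and $0<w\le1$, we have $\Psi_n\le C\varepsilon(n,w)$.*

Proof. Let $R$ be a large dyadic number. If $nw<R$, then $\Psi_n\le2/w\le2R^\lambda\varepsilon(n,w)$.

Otherwise write $n=Rm$, so that $mw\ge1$, and apply Lemma 2 with $y_i=y_i^m$. Since $|Z_{n,k}|\le|\bar Z_k|+d_k$, (2.1) gives
$$\Psi_n\le C\sum_kE\min(|\bar Z_k|,1)^q+C\varepsilon(m,w).$$
The variable $\bar Z_k$ is the mean of $R$ terms of a centered block sequence, each distributed as $Z_{m,k}$. Split each term into the parts where its absolute value is at most $R$ and greater than $R$, and center both parts. This gives $\bar Z_k=\bar Z_k'+\bar Z_k''$, and
$$\min(|\bar Z_k|,1)^q\le2^q(|\bar Z_k'|^q+|\bar Z_k''|^2).$$
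Use Lemma 1 with $\vartheta=1/2-1/q$ for the first part and Jensen's inequality for the second. Then integrate the tails in Lemma 3:
$$\sum_kE|\bar Z_k'|^q\le CR^{1-q/2}\sum_kE\min(|Z_{m,k}|,R)^q\le CR^{1-q/2}\{\Psi_m+R^q\varepsilon(m,w)\},$$
$$\sum_kE|\bar Z_k''|^2\le\sum_kEZ_{m,k}^21(|Z_{m,k}|>R)\le CR^{1-q}\Psi_m+C\varepsilon(m,w).$$
Thus $\Psi_n\le C_1R^{-\lambda-3}\Psi_m+C_R\,\varepsilon(m,w)$, where $C_1$ does not depend on $R$. Fix $R$ with $R^2\ge2C_1$. By (2.3),
$$\frac{\Psi_n}{\varepsilon(n,w)}\le\frac12\frac{\Psi_m}{\varepsilon(m,w)}+C,$$
and induction completes the proof. ∎

We now pass to general kernels. Put
$$W(n,w)=\sup_k\max_{i\le n}\frac{|T_{i,k}|}{nw},\qquad D(n,w)=\max_{i\le n}\sup_{h\ge w}\frac in\|f_{i,h}-Ef_{i,h}\|.$$

**Lemma 5.** *Let $\gamma=1$, or let $\gamma=2$ if $K$ is the integral of a function $K'$ of bounded variation. For every integer $J\ge0$,*
$$D(n,w)\le C\sum_{j=0}^J2^{-\gamma j}W(n,2^{-j}w)+C2^{-\gamma J}.\tag{2.6}$$
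*Moreover, for dyadic $n$ and $t>0$,*
$$P(D(n,w)>t)\le C_t\,\varepsilon(n,w).\tag{2.7}$$

Proof. Fix $x$ and $h\ge w$, and put $H(y)=K((x-y)/h)$. Let $H_j$ be its piecewise linear interpolant on the grid $2^{-j}w\mathbb Z$. Let $o_{j,k}$ be the supremum of $|H-H_j|$ on the $k$-th cell of this grid. With $V$ denoting total variation, $\sum_ko_{j,k}\le V(K)$. If $\gamma=2$, then also $\sum_ko_{j,k}\le2^{-j}V(K')$.

Expand in the hat functions of the respective grids. The coefficients of $H_0$ have absolute sum at most $V(K)+(h/w)\int|K|$. Those of $H_j-H_{j-1}$ have absolute sum at most $\sum_ko_{j-1,k}$. So these functions contribute at most $CW(n,w)$ and $C2^{-\gamma j}W(n,2^{-j}w)$ to $D(n,w)$.

Finally, $|H-H_J|\le\sum_ko_{J,k}(\Lambda_k+\Lambda_{k+1})$ on the finest grid. The remainder therefore contributes at most $C2^{-\gamma J}\{W(n,2^{-J}w)+2B\}$. This proves (2.6).

By (2.6) and (2.3), it suffices to prove (2.7) for $W$. Take a dyadic $R\ge2B/t$. The case $n<R$ is trivial. Otherwise cut $[1,n]$ into $R$ equal blocks. Since $\Lambda_k\ge0$, a centered partial sum within a block is bounded in absolute value by that of the whole block plus $Bwn/R$. Hence
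$$P(W(n,w)>t)\le R\,P\Big(\sup_k|Z_{n/R,k}|>t/2\Big)\le C_t\Psi_{n/R}.$$
Now apply Lemma 4 and (2.3). ∎

The converse statements need some processes with iid inputs. Fix a smooth compactly supported density $f_*\le1/4$ that equals $1/4$ on $[0,2]$.

We use a finite or infinite set of *levels* $k$. Level $k$ has a width $w_k$, a probability $p_k$, an integer memory $M_k$ and a number $\mu_k\in[-1,1]$. We assume $\sum w_k\le1/2$ and take disjoint intervals $J_k\subset[0,1]$ of length $w_k$.

The input $z_i$ consists of a uniform variable $U_i$ and, for each level, a Bernoulli$(p_k)$ *trigger* and a *mark* $\pm1$ with mean $\mu_k$. All these variables are independent, and $z_i$ can be coded as one real number. The *age* of a level is the time since its latest trigger. The level is *on* if its age is less than $M_k$, and its *sign* is then the mark of that trigger. We let $x_i$ be the $U_i$-quantile of a density determined by the triggers and marks. Given these, the $x_i$ are independent.

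Let $\psi$ and $\psi^+$ be smooth functions supported in $(0,1)$. We require $\int\psi=0$, $|\psi|\le1$, and $\psi=1$ on $[3/8,5/8]$. We require $\psi^+$ to be a density with $\psi^+\le2$ and $\psi^+(1/2)\ge1$. Let $\psi_k,\psi_k^+$ be these functions with the argument rescaled from $[0,1]$ to $J_k$.

*Model I.* Let $\sigma_{k,i}\in[-1,1]$ be a function of the state (off, $+$ or $-$) of level $k$ at time $i$. The conditional density is
$$f_*+\tfrac18\sum_k\sigma_{k,i}\psi_k.$$

*Model II.* Assume $p_kM_k\le w_k$. Let $\chi_{k,i}$ be the indicator that $k$ is the highest level on at time $i$ and has sign $+$. Let $\pi_k$ be half the probability that $k$ is the highest level on. Then $p_kM_k/8\le\pi_k\le w_k$ and $E\chi_{k,i}=\pi_k(1+\mu_k)$. The conditional density is
$$f_*+\tfrac18\sum_k(\chi_{k,i}-\pi_k)\{w_k^{-1}\psi_k^+-\psi^+(\cdot-1)\}.$$
It is nonnegative because $\sum_k\chi_{k,i}\le1$ and $\pi_k\le w_k$. It gives $J_k$ mass at least $1/8$ when $\chi_{k,i}=1$.

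**Lemma 6.** *In Model I, $v(m)\le\sum_{k:M_k>m}w_k^3\operatorname{Var}\sigma_{k,1}$. In Model II, $v(m)\le C\sum_{k:M_k>m}p_kM_k$.*

Proof. It suffices to approximate $x_i$ by any function of the last $m$ inputs.

In Model I, replace $\sigma_{k,i}$ by its mean whenever $M_k>m$. On $J_k$ the distribution function changes by at most $w_k|\sigma_{k,i}-E\sigma_{k,i}|/8$, and the density is at least $1/8$. So the quantile moves by at most $w_k|\sigma_{k,i}-E\sigma_{k,i}|$, for $U_i$ in a set of measure $w_k/4$. Elsewhere it does not move.

In Model II, switch off the levels with $M_k>m$. This changes $x_i$ only if one of them was on, and $x_i$ is bounded. ∎

**Lemma 7.** *Let $K\ge0$. Let $n_1\ge2$ and $n_{k+1}\ge2n_k$, with $n_{k+1}\ge n_k^2$ if $\lambda=2$. Suppose $\sum_kb_{n_k}=\infty$. Then there is a process of order $\lambda$, with iid inputs and density $f_*$, for which a.s.*
$$\|f_{n_k}-f_*\|\ge1/50\tag{2.8}$$
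*for infinitely many $k$. If $\inf_kb_{n_k}>0$, the probability of (2.8) does not tend to zero.*

Proof. Choose $T'\ge1$ with $\int_{-T'}^{T'}K\ge0.99$. Put $T=800T'$ and $\delta_k=T^{-\beta}\min(b_{n_k},1)$. Let $w_k\ge Th_{n_k}$ be the bandwidth at which $b_{n_k}$ would equal $\delta_k$.

Discard the $k$ with $\delta_k<k^{-2}$ and, as needed, finitely many others. Then $\sum\delta_k=\infty$ still holds. Also $w_k$ and $1/(n_kw_k)$ are bounded by geometrically decreasing sequences. Put $p_k=\delta_k/n_k$ and $\mu_k=0$.

In each case below we find independent events $E_k$ with $P(E_k)\ge c\delta_k$, and intervals $J_k'$ with $|J_k'|\ge w_k/4$, having the following property:

(∗) On $E_k$, outside an event whose probability is summable in $k$, the conditional mean of $\#\{i\le n_k:x_i\in J_k'\}$ given the triggers and marks is at least $\frac5{16}n_k|J_k'|$.

This suffices. By Chebyshev's inequality the count itself is then at least $\frac9{32}n_k|J_k'|$, outside a further event of probability at most $C/(n_kw_k)$. Enlarge $J_k'$ by $T'h_{n_k}$ on each side. Its length grows by a factor of at most $1.01$, and the integral of $f_{n_k}$ over it is at least $0.99\cdot\frac9{32}|J_k'|$. So $\|f_{n_k}\|>0.27$, which gives (2.8). The two Borel–Cantelli lemmas yield the first assertion, and $P(E_k)\ge c\delta_k$ yields the second.

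*Case $\lambda<2$.* Use Model I with $M_k=2n_k$ and $\sigma_{k,i}=1(\text{on})-P(\text{on})$. Here $P(\text{on})\le2\delta_k\le1/2$. Since $w_k^3\operatorname{Var}\sigma_{k,1}\le2n_k^{-\lambda}$, Lemma 6 gives (1.2).

Let $E_k$ be the event that level $k$ has a trigger in $(-n_k,0]$. On $E_k$ the conditional density is at least $5/16$ on the middle quarter $J_k'$ of $J_k$, at all times $1\le i\le n_k$. Thus (∗) holds.

*Case $\lambda>2$.* Here $\delta_k=n_k(n_kw_k)^{-1-\lambda}$. Among the finitely many $k$ with $n_kw_k$ in a given interval $[2^j,2^{j+1})$, keep only the largest. It carries a fixed fraction of their total $\delta_k$, so $\sum\delta_k$ still diverges.

Use Model II with $M_k=\lceil16n_kw_k\rceil$. Then $p_kM_k\le17\delta_kw_k\le w_k$ and $\delta_kw_k=(n_kw_k)^{-\lambda}$, so Lemma 6 gives (1.2).

Let $E_k$ be the event that level $k$ has a trigger in $[1,n_k/2]$ and that the first such trigger has mark $+$. At each of the $M_k$ times starting from that trigger, $\chi_{k,i}=0$ has conditional probability at most $\sum_{j\ge k}w_j$. So $\chi_{k,i}=1$ at no fewer than $M_k/2$ of these times, except with probability at most $2\sum_{j\ge k}w_j$. This gives (∗) with $J_k'=J_k$.

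*Case $\lambda=2$.* Now $w_k=n_k^{-2/3+o(1)}$. Put $u_k=40n_kw_k/\log n_k$, so that $p_ku_k^3=40^3$. Define
$$\omega_k(a)=u_k/a\quad\text{for }n_k^{1/2}\le a<n_k^{3/4},\qquad\omega_k(a)=0\quad\text{otherwise}.$$
For large $k$ the nonzero values lie in $[w_k,n_k^{-1/7}]$, and $8n_kw_k\le\sum_a\omega_k(a)\le40n_kw_k$.

Place $J_k=[c_k-w_k,c_k]$ so that the intervals $[c_k-w_k,c_k+n_k^{-1/7}]\subset[0,1]$ are disjoint. Let $\omega$ be the value of $\omega_k$ at the age of level $k$ at time $i$, and put
$$G_{k,i}=\tfrac18\{\omega w_k^{-1}1_{J_k}-1_{(c_k,c_k+\omega]}\}.$$
Use the conditional density $f_*+\sum_k(G_{k,i}-EG_{k,i})$. It is nonnegative, because $EG_{k,i}\le5\delta_k\le1/4$ on $J_k$, while $G_{k,i}\ge-1/8$ and $EG_{k,i}\le0$ off $J_k$.

To bound $v(m)$, replace $G_{k,i}$ by zero when the age is at least $m$. This changes the distribution function by at most $\omega/8$, on an interval of length at most $2\omega$. The quantile function therefore changes by at most $2\omega$ pointwise and by at most $\omega^2/4$ in $L^1$. Hence
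$$v(m)\le\sum_kp_k\sum_{a\ge m}\omega_k(a)^3\le C\sum_{k:\,n_k^{3/4}>m}\min(m^{-2},n_k^{-1})\le Cm^{-2},$$
where the last step uses $n_{k+1}\ge n_k^2$.

Let $E_k$ be the event that level $k$ has a trigger in $[1,n_k/2]$. Except with probability at most $n_k^{-1/4}$, the first such trigger is not followed by another within $n_k^{3/4}$ steps. The conditional mean count in $J_k$ is then at least $\frac18\sum_a\omega_k(a)\ge n_kw_k$. Thus (∗) holds. ∎

**Theorem 1.** *Let $\lambda>0$, and let $\phi_n\to0$ at any rate.*

*(i) If $b_n\to0$, then $\|f_n-Ef_n\|\to0$ in probability. If $f$ is also uniformly continuous, then $\|f_n-f\|\to0$ in probability.*

*(ii) If $K\ge0$ and $b_n\not\to0$, there is a process of order $\lambda$, with iid inputs and a smooth compactly supported density, for which $\|f_n-f\|$ does not tend to zero in probability.*

Proof. Let $n'$ be the dyadic number in $[n,2n)$, and take $L=1+\log_2n'$ if $\lambda=2$. Then $\|f_n-Ef_n\|\le2D(n',h_n)$, and $\varepsilon(n',h_n)\le Cb_n$ by (2.2). So (2.7) gives the first claim. The bias $\int K(u)\{f(x-h_nu)-f(x)\}du$ tends to zero uniformly when $f$ is uniformly continuous.

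For (ii), apply Lemma 7 to a sparse subsequence on which $b_n$ is bounded away from zero. ∎

## 3. Strong consistency of $f_n(x)$

**Theorem 2.** *Let $\lambda>0$, and let $\phi_n\to0$ at any rate.*

*(i) Suppose that*
$$\sum_j\max_{n\in\mathcal N_j}b_n<\infty.\tag{3.1}$$
*Then $\|f_n-Ef_n\|\to0$ a.s. Hence $f_n(x)\to f(x)$ a.s. at every continuity point of the bounded density $f$, and $\|f_n-f\|\to0$ a.s. if $f$ is uniformly continuous.*

*(ii) If $K\ge0$ and (3.1) fails, there is a process of order $\lambda$, with iid inputs and a smooth compactly supported density, for which $\limsup\|f_n-f\|\ge1/50$ a.s.*

Proof. (i) Put $e_j=\max_{n\in\mathcal N_j}b_n$.

If $\lambda\ne2$, let $w=\min_{n\in\mathcal N_j}h_n$. Then $\|f_n-Ef_n\|\le2D(2^{j+1},w)$ for $n\in\mathcal N_j$, and $\varepsilon(2^{j+1},w)\le e_j$.

If $\lambda=2$, take $L=2^{j+1}+1$. For $2^j<k\le2^{j+1}$, define $w_k$ by
$$w_k^3=(L/6)^34^{-k}/e_j.$$
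For $2^{k-1}\le n<2^k$ we have $h_n\ge w_k$, and so $\|f_n-Ef_n\|\le2D(2^k,w_k)$. The numbers $2^kw_k$ form a geometric progression with ratio $2^{1/3}$. By (2.2),
$$\sum_k\varepsilon(2^k,w_k)\le Ce_jL^{-3}\sum_k\{1+L^2\Gamma(2^kw_k)\}\le Ce_j.$$

In both cases (2.7) gives, for large $j$,
$$P\Big(\max_{n\in\mathcal N_j}\|f_n-Ef_n\|>t\Big)\le C_te_j.$$
The Borel–Cantelli lemma proves the first claim. The bias tends to zero at continuity points by dominated convergence, and uniformly if $f$ is uniformly continuous.

(ii) The series diverges over the even $j$ or over the odd $j$. Let $n_k$ run through maximizers of $b_n$ in the corresponding sets $\mathcal N_j$, and apply Lemma 7. ∎

**Remark 1.** If $\lambda\ne2$ and $h_n$ is nonincreasing, condensation shows that (3.1) is equivalent to
$$\sum_nn^{-1-\lambda}h_n^{-\max(3,1+\lambda)}<\infty.$$

## 4. Convergence rates of $f_n(x)$

In this section $\lambda\ne1,2$. Put $\kappa=\beta/\lambda$ and $\ell=w^{-\kappa}$, so that $\ell\ge1/w$ and $\varepsilon(n,w)=(\ell/n)^\lambda$.

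If $\lambda\le3/2$, we assume that $K$ is the integral of a function of bounded variation and take $\gamma=2$ in Lemma 5. The triangular, Epanechnikov and Gaussian kernels satisfy this. If $\lambda>3/2$, we take $\gamma=1$.

For a random sequence $Y=(Y_k)$ write $[Y]_p=(\sum_kE|Y_k|^p)^{1/p}$. For $p\ge2$ this dominates $\|\sup_k|Y_k|\|_2$.

If $\lambda<1$, fix $\vartheta\in(\lambda/2,1/2)$ and put $a=2$, $\nu=\lambda/2$. If $\lambda>1$, fix $a\in(2,\min(5/2,2\lambda))$ and put $\nu=\vartheta$. In that case $\vartheta=1/2$ under (1.4), and otherwise $\vartheta$ is any number in $(0,1/2)$. In all cases $\kappa\nu<\gamma$.

**Lemma 8.** *For dyadic $n\ge\ell$,*
$$\|W(n,w)\|_2+\|D(n,w)\|_2\le C(\ell/n)^\nu.$$
*Also $|Z_{n,k}|\le G_k+G_k'$ for nonnegative sequences with $[G]_q+[G']_a\le C(\ell/n)^\nu$.*

Proof. Let $m\ge\ell$ be dyadic and $2\le p<5/2$. Lemmas 3 and 4 give
$$\sum_kE|Z_{m,k}|^p1(|Z_{m,k}|>1)\le C(\ell/m)^\lambda.\tag{4.1}$$
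Let $d^m=(d_k)$ be the sequence of Lemma 2 for sample size $m$ and $y_i=y_i^m$. There $\bar Z$ has the law of $Z_m$, and $d_k\le2B+|Z_{m,k}|+|\bar Z_k|$. So $d_k^p\le C\min(d_k,1)^2$ when both absolute values are at most 1. Otherwise $d_k^p\le C\max(|Z_{m,k}|,|\bar Z_k|)^p$. Lemma 2, (2.1) and (4.1) yield
$$[d^m]_p\le C(\ell/m)^{\lambda/p}.\tag{4.2}$$

Let $T_{i,k}^m$ be $T_{i,k}$ computed from $y^m$. For $m\le n$ put $R_k^m=(nw)^{-1}\max_{i\le n}|T_{i,k}-T_{i,k}^m|$. With $r$ dyadic, write
$$T-T^m=(T-T^n)+\sum_{m<r\le n}(T^r-T^{r/2}).$$
The first term is controlled by $d^n$.

The increments of $T^r-T^{r/2}$ over blocks of length $r$ form a centered block sequence. Compare both $y^r$ and $y^{r/2}$ with $x$. By (4.2), the sum of the absolute one-step increments in a block, divided by $rw$, has $[\cdot]_p$-norm at most $C(\ell/r)^{\lambda/p}$. Put $N=n/r$. Lemma 1, applied for each $k$, bounds the complete blocks with a factor $CN^{1-\vartheta}$. The largest incomplete block costs a factor $N^{1/p}\le N^{1-\vartheta}$. Dividing by $N$ and summing over $r$, we get
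$$[R^m]_p\le C\sum_{m\le r\le n}(r/n)^\vartheta(\ell/r)^{\lambda/p}.\tag{4.3}$$

Now put $N=n/m$. The increments of $T^m/(mw)$ over blocks of length $m$ form a centered block sequence $\zeta_j=(\zeta_{j,k})_k$, each term distributed as $Z_m$. Let $S_k^*$ be the largest absolute partial sum of $\zeta_{1,k},\dots,\zeta_{N,k}$. An incomplete block contributes at most $|\zeta_{j,k}|+B$, as in Lemma 5. Therefore
$$(nw)^{-1}\max_{i\le n}|T_{i,k}|\le R_k^m+3S_k^*/N+B/N.\tag{4.4}$$
The term $B/N$ is not needed for $i=n$.

Take $m\in[\ell,2\ell)$. Split $\zeta_{j,k}$ at absolute value 1 and center both parts. By Lemma 4 and (4.1), the parts have bounded $[\cdot]_q$-norm and $[\cdot]_a$-norm respectively. By Lemma 1, their contributions to $S^*/N$ have norms at most $C(\ell/n)^\vartheta$.

The sum in (4.3) with $p=a$ is geometric. It is dominated by $r=n$ if $\lambda<1$ and by $r=m$ if $\lambda>1$, so it is at most $C(\ell/n)^\nu$. This proves the claims about $Z$ and $W$.

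Finally, use (2.6) with the largest $J$ such that $2^{\kappa J}\ell\le n$. Then $\|W(n,2^{-j}w)\|_2\le C2^{\kappa\nu j}(\ell/n)^\nu$ for $j\le J$, and $2^{-\gamma J}\le C(\ell/n)^{\gamma/\kappa}$. Since $\kappa\nu<\gamma$, the bound for $D$ follows. ∎

**Lemma 9.** *Let $\lambda>1$, assume (1.4), and fix $\eta>0$. For large dyadic $n$ with $\ell\le n^{1-\eta}$,*
$$P\big(D(n,w)>C\sqrt{\ell\log\log n/n}\,\big)\le C(\log n)^{-5/4}.$$

Proof. We first treat $W$. Use (4.4) with dyadic $m\in[\sqrt{n\ell},2\sqrt{n\ell})$. Then $1/N\le2\sqrt{\ell/n}$ and $N\ge n^{\eta/2}/2$. By (4.3) with $p=2$,
$$P\Big(\sup_kR_k^m>\sqrt{\ell/n}\Big)\le C(\ell/m)^{\lambda-1}\le Cn^{-c}.$$

Put $\xi_{j,k}=c\sqrt{m/\ell}\,\zeta_{j,k}$ and $e_k=E\min(|\xi_{1,k}|^q,|\xi_{1,k}|^a)$. For small $c$, the last assertion of Lemma 8 gives $\sum_ke_k\le1$. Also $E\xi_{1,k}^2\le2e_k^{2/q}$. We shall show that
$$P\Big(\sup_k\max_{j\le N}\Big|\sum_{i\le j}\xi_{i,k}\Big|>C\sqrt{N\log\log N}\Big)\le C(\log N)^{-3/2}.\tag{4.5}$$

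Split $\xi_{j,k}$ at absolute value $N^{1/4}$ and center both parts. The second moments of the large parts sum over $k$ to at most $N^{-(a-2)/4}$. By Lemma 1, their partial sums exceed $\sqrt N$ for some $k$ with probability at most $CN^{-(a-2)/4}$.

Divide the small parts into $2F$ consecutive groups of length $M$, where $F=\lceil(\log N)^{1/2}\rceil$ and $M=\lceil N/(2F)\rceil$. By Lemma 1 and $q>8$, the largest absolute partial sum within a group has $q$-th moment at most
$$C(M^{q/2}+M^{3/2}N^{q/4})e_k\le CM^{q/2}e_k.$$
So the probability that it exceeds $\sqrt N$, for some group and some $k$, is at most $CF^{1-q/2}$.

The joint law of the odd groups, taken for all $k$ at once, is within total variation distance $F\phi_M$ of the product of its marginals. The same holds for the even groups. Monotonicity and (1.4) give $\phi_M\le C(\log M)^{-2}$, so $F\phi_M\le C(\log N)^{-3/2}$.

For independent centered variables $Y_i$, the Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) together with Etemadi's maximal inequality gives
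$$P\Big(\max_j\Big|\sum_{i\le j}Y_i\Big|>x\Big)\le Cx^{-q}\sum E|Y_i|^q+C\exp\Big(-\frac{cx^2}{\sum EY_i^2}\Big).$$
Apply it to the group sums, for each $k$, with $x=C_2\sqrt{N\log\log N}$ and $C_2$ large. The right side is at most
$$CF^{1-q/2}e_k+C\exp(-ye_k^{-2/q}),\qquad y=2\log\log N.$$
When $y\ge q/2$ we have $\exp(-ye_k^{-2/q})\le e^{-y}e_k$. Summing over $k$ proves (4.5). By (4.4),
$$P\big(W(n,w)>C\sqrt{\ell\log\log n/n}\,\big)\le C(\log n)^{-3/2}.\tag{4.6}$$

Now use (2.6) with the same $J$ as in Lemma 8. Let $J_0=O(\log\log n)$ be the least integer with $2^{(\gamma-\kappa/2)J_0}\ge\log n$. For $j\le J_0$, apply (4.6) to the width $2^{-j}w$, with $\eta/2$ in place of $\eta$. The exceptional probabilities total $O((\log n)^{-5/4})$.

By Lemma 8, the terms with $j>J_0$ have total $L^2$-norm at most $C\sqrt{\ell/n}/\log n$, and Chebyshev's inequality applies to them. The last term of (2.6) is at most $C\sqrt{\ell/n}$. ∎

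Fix $s,A,B>0$ and the sequence $\phi$, and put $l=\lceil s\rceil-1$. Let $\mathcal P$ be the class of processes satisfying (1.2) whose input has mixing coefficients at most $\phi_n$ and whose density satisfies
$$f\le B,\qquad|f^{(l)}(x)-f^{(l)}(y)|\le B|x-y|^{s-l}.$$
Assume further that $\int|u|^s|K(u)|du<\infty$ and $\int u^jK(u)du=0$ for $1\le j\le l$. Taylor's formula gives $\|Ef_{n,h}-f\|\le Ch^s$ on $\mathcal P$. Define
$$\alpha=\begin{cases}\lambda s/(2s+3),&\lambda<1,\\ \lambda s/(2\lambda s+3),&1<\lambda<2,\\ \lambda s/(2\lambda s+\lambda+1),&\lambda>2.\end{cases}$$
For $\lambda>1$ this equals $s/(2s+\kappa)$. Below, $\hat f_n$ denotes an arbitrary estimator based on $x_1,\dots,x_n$.

**Theorem 3.** *Let $\lambda\ne1,2$, and assume (1.4) if $\lambda>1$. With $h_n=n^{-\alpha/s}$, for large $n$,*
$$cn^{-\alpha}\le\inf_{\hat f_n}\sup_{\mathcal P}E\|\hat f_n-f\|\le\sup_{\mathcal P}E\|f_n-f\|\le Cn^{-\alpha}.$$

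**Theorem 4.** *(i) Let $\lambda<1$, let $\phi_n\to0$ at any rate, and let $r_n\downarrow0$. If*
$$\sum_nn^{-1-\lambda}r_n^{-2-3/s}<\infty,\tag{4.7}$$
*then the choice $h_n=r_n^{1/s}$ gives $\|f_n-f\|=O(r_n)$ a.s. for every process in $\mathcal P$. If (4.7) fails, then for every sequence $\hat f_n$ there is a process in $\mathcal P$, with iid inputs, for which*
$$\limsup r_n^{-1}\|\hat f_n-f\|=\infty\quad a.s.$$

*(ii) Let $\lambda>1$, $\lambda\ne2$, and assume (1.4). Put $r_n=(n^{-1}\log\log n)^\alpha$ and $h_n=r_n^{1/s}$. For every process in $\mathcal P$,*
$$\limsup r_n^{-1}\|f_n-f\|\le C\quad a.s.$$
*For every sequence $\hat f_n$ there is a process in $\mathcal P$, with iid inputs, for which*
$$\limsup r_n^{-1}\|\hat f_n-f\|\ge c\quad a.s.$$

Proof of Theorems 3 and 4. *Upper bounds.* The upper bound of Theorem 3 follows from Lemma 8 and the bias bound.

In Theorem 4 the bias is at most $Cr_n$. For large $k$ and $2^{k-1}<n\le2^k$, we have $r_n\ge r_{2^k}$ and $\|f_n-Ef_n\|\le2D(2^k,h_{2^k})$.

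In case (i), condensation shows that (4.7) is equivalent to $\sum_ke_k<\infty$, where
$$e_k=2^{-k\lambda}r_{2^k}^{-2-3/s}.$$
This implies $2^k\ge h_{2^k}^{-\kappa}$ for large $k$. Lemma 8 then gives $P(D(2^k,h_{2^k})>r_{2^k})\le Ce_k$.

In case (ii), Lemma 9 gives $P(D(2^k,h_{2^k})>Cr_{2^k})\le Ck^{-5/4}$. In both cases the Borel–Cantelli lemma applies.

*Lower bounds.* It suffices to construct the processes for some values of $A$ and $B$. Indeed, replace each $x_i$, independently with probability $1-c_0$, by an independent draw from a fixed, very flat, smooth and compactly supported density. This multiplies the bound on $v(m)$ and the perturbations of the density by $c_0$. For small $c_0$ the process lies in $\mathcal P$, and the argument below changes only in its constants and thresholds.

Let $\theta_k$ be independent uniform signs. For each level we specify a sample size $n_k$, increasing in $k$, and a record $Y_k$ of what that level does at times $1,\dots,n_k$. Let $\mathcal E_k$ be the Bayes error for deciding $\theta_k$ from $Y_k$. Finitely many levels are dropped as needed.

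For $\lambda<1$, put $n_k=2^k$. Since $\sum e_k=\infty$, we can choose $\delta_k\le1/4$ with $\delta_k=o(e_k)$ and $\sum\delta_k=\infty$. Discard the $k$ with $\delta_k<k^{-2}$. Define $w_k$ by
$$\delta_k=n_k^{-\lambda}w_k^{-2s-3}.$$
Then $\sum w_k<\infty$ and $w_k^s/r_{n_k}\to\infty$. Use Model I with
$$p_k=\delta_k/n_k,\qquad M_k=2n_k,\qquad\sigma_{k,i}=\theta_kw_k^s1(\text{off}).$$
For fixed $\theta$ we have $w_k^3\operatorname{Var}\sigma_{k,1}\le2n_k^{-\lambda}$, so Lemma 6 gives (1.2). Let $Y_k=(\sigma_{k,i})_{i\le n_k}$. A trigger in $(-n_k,0]$ makes $Y_k$ vanish, whatever $\theta_k$ is. Hence $\mathcal E_k\ge c\delta_k$.

For $\lambda>1$, put
$$w_k=2^{-k},\qquad p_k=w_k^\kappa,\qquad\mu_k=\theta_kw_k^s,\qquad n_k=\lfloor\tfrac16w_k^{-2s-\kappa}\log k\rfloor.$$
Then $w_k^s\asymp r_{n_k}$. If $\lambda<2$, use Model I with $M_k=\lceil1/p_k\rceil$, taking $\sigma_{k,i}$ to be the sign when the level is on and zero otherwise. If $\lambda>2$, use Model II with $M_k=\lfloor w_k^{-1/\lambda}\rfloor$, so that $\pi_k\asymp w_k$. In both cases Lemma 6 gives (1.2).

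Let $Y_k$ list the states of level $k$ at times $1,\dots,n_k$. It is determined by the triggers in a window of length at most $2n_k$ and by the marks of those triggers. Each such mark contributes at most $3w_k^{2s}$ to the Kullback–Leibler divergence between the two values of $\theta_k$. So this divergence is at most $6n_kp_kw_k^{2s}\le\log k$. The Bayes error is at least $\frac14\exp(-\text{divergence})$ (Tsybakov, 2009, Lemma 2.6). Thus $\mathcal E_k\ge1/(4k)$.

In every case $\sum\mathcal E_k=\infty$. The function $f-f_*$ is a sum of disjoint smooth bumps of width $w_k$ and height $O(w_k^s)$, plus a bounded multiple of $\psi^+(\cdot-1)$ in Model II. So the Hölder norm of $f$ is bounded uniformly in $\theta$. At the midpoint $c_k$ of $J_k$,
$$\theta_k\{f(c_k)-1/4\}\ge cw_k^s.$$
Let $E_k$ be the event that the sign of $\hat f_{n_k}(c_k)-1/4$ differs from $\theta_k$. On $E_k$ we have $\|\hat f_{n_k}-f\|\ge cw_k^s$.

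Let $\mathcal H_k$ be generated by all the $U_i$, all the $Y_j$, and the signs $\theta_j$, triggers and marks of the levels $j\le k$. The sample $x_1,\dots,x_{n_k}$ is $\mathcal H_{k-1}$-measurable, and $E_k\in\mathcal H_k$. Since the levels are independent,
$$P(E_k\mid\mathcal H_{k-1})\ge\min_\pm P(\theta_k=\pm1\mid Y_k).$$
The variables on the right are independent and bounded, with means $\mathcal E_k$. Their sum therefore diverges a.s. By Lévy's conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often a.s. By Fubini's theorem this holds a.s. for some fixed sequence $\theta$. This proves the lower bounds of Theorem 4.

For Theorem 3, use a single level with sample size $n$. If $\lambda<1$, take $\delta=1/4$. If $\lambda>1$, take $w=n^{-1/(2s+\kappa)}$, so that the divergence is at most 6. In both cases $w^s\asymp n^{-\alpha}$ and the Bayes error is bounded away from zero. ∎

**Remark 2.** We do not determine the exact rates at $\lambda=1$ and $\lambda=2$, nor whether (1.4) can be dropped when $\lambda>1$. Extend $\alpha$ to $\lambda=1,2$ by continuity. In all these cases, Lemma 8 with $\vartheta$ close to $1/2$, and a slightly smaller $\lambda$ if necessary, still gives the almost sure rate $O(n^{-\alpha+\eta})$ for every $\eta>0$. Theorems 1 and 2 have no such exceptions.

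## 5. Numerical example

Take the Epanechnikov kernel, $s=2$ and $\sum\phi_n<\infty$. The table compares Theorems 2 and 4 with the results of Li, Lu and Chai (1997), abbreviated LLC. The second and third columns give the exponents $\tau>0$ for which $h_n=n^{-\tau}$ is guaranteed to be strongly uniformly consistent. The last two give the exponent of the almost sure rate, ignoring logarithms.

| $\lambda$ | Bandwidths, LLC | Bandwidths, Theorem 2 | Rate, LLC | Rate, Theorem 4 |
|---|---|---|---|---|
| $1/2$ | none | $\tau<1/6$ | none | $1/7$ |
| $3/2$ | none | $\tau<1/2$ | none | $1/3$ |
| $4$ | none | $\tau<4/5$ | none | $8/21$ |
| $10$ | $\tau<1/3$ | $\tau<10/11$ | $2/9$ | $20/51$ |

The criteria also decide the boundary cases. For $\lambda\ne2$ and $h_n=n^{-\lambda/\beta}(\log n)^t$, weak consistency holds for all processes exactly when $t>0$, and strong consistency exactly when $t>1/\beta$. For $\lambda=2$ and $h_n=n^{-2/3}\log n\,(\log\log n)^t$, the corresponding conditions are $t>0$ and $t>1/3$.

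Finally, Theorem 4(i) shows that for $s=2$ the almost sure rate $n^{-2/9}\log n\log\log n$, previously obtained for $\lambda>9$, is attainable over $\mathcal P$ if and only if $\lambda\ge7/9$. This holds whatever the mixing rate.
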